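# How Long Neural Networks Take to Extrapolate: From Max Degree to Bellman–Ford

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2021) hypothesized that a network extrapolates from a suitable training set once its MLP modules only have to learn linear functions. They proved this in the neural tangent kernel (NTK) regime for the max degree task with identical node features. We determine how far this guarantee extends for one-layer Graph Neural Networks (GNNs) with ReLU modules. We count the gradient steps needed in that regime to reach error $\epsilon$ on inputs of every size, when the training set is chosen optimally. First, with $d$ irrelevant real features per node, max degree takes $\exp(\Theta(\epsilon^{-2d/(d+3)}))$ steps, and no training set gives exact extrapolation. Second, a single Bellman–Ford update takes $\exp(\epsilon^{-2/7+o(1)})$ steps. The lower bounds hold for every training set, and the matching upper bounds are attained by unregularized gradient descent. Both sides of the exponent $2/7$ come from the approximate degree of OR. The fastest solution relies on cancellation between channels: deleting every channel that ranks routes correctly leaves its predictions essentially unchanged.

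## 1 Introduction

A short program finds the largest degree of a graph, however large the graph is and whatever is written on its nodes. A GNN with sum-aggregation and max-readout can express this program. Can gradient descent (GD) find it, and how long does that take?

Xu et al. (2021) give an influential answer to the first question. Their *linear algorithmic alignment* hypothesis concerns networks that compute the target once their MLP modules are replaced by linear maps. It asserts that some training set then makes GD extrapolate to any desired accuracy. Their Theorem 3 verifies this in the NTK regime for max degree: if all nodes have the same feature, four graphs suffice to learn the target exactly. Their experiments suggest that the assumption on features is unnecessary. Their leading example, the Bellman–Ford update, is left without a proof.

We settle both cases for one message-passing layer with a linear readout, in the same regime. Let $T(\epsilon)$ be the least number of GD steps, over *all* training sets, that gives error $\epsilon$ on all inputs.

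| Task | $\log T(\epsilon)$ | Size of the hard test inputs |
|---|---|---|
| Max degree with $d\ge1$ irrelevant features (relative error) | $\Theta(\epsilon^{-2d/(d+3)})$ | $O(\epsilon^{-5})$ nodes |
| One Bellman–Ford update (additive error) | $\epsilon^{-2/7+o(1)}$ | $O(\epsilon^{-4/7})$ neighbors |

Since $T(\epsilon)$ is finite, the hypothesis holds for these tasks and error measures. But no choice of data makes the error fall faster than a power of $\log T$. With three irrelevant features, as in the experiments of Xu et al., the cost is $\exp(\Theta(1/\epsilon))$.

The obstacle is the pooling operation that creates the alignment. In the NTK regime, the option selected by each pooled coordinate, or *channel*, is fixed at initialization. A typical channel notices only a few of many nearly tied options. Such channels together compute a low-degree polynomial, which cannot detect whether *some* better option is present. The network must therefore rely on extremely rare channels, and amplifying them takes time.

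For Bellman–Ford, we also turn this argument into a construction. A channel that ranks all routes correctly up to $\epsilon$ has probability at most $\exp(-c\epsilon^{-1/2})$. GD succeeds much sooner than this suggests, because a signed combination of partly correct channels can imitate a correct one.

### 1.1 Related work

The closest results are Theorem 3 of Xu et al. (2021), based on the Graph NTK (Du et al., 2019), and its analogue for norm-based pooling (Ko et al., 2021). Both assume identical features.

Nerem et al. (2025) and Wittig et al. (2026) prove that near-minimizers of certain regularized losses execute Bellman–Ford on all graphs. Numeroso (2026) shows that accurate min-aggregation networks with non-negative weights contain an exact dynamic program. These guarantees concern accurate networks and do not bound the time GD needs to reach one. The latter two works expose errors by offering routes of equal cost, as our hard inputs also do.

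Fetrat Qharabagh et al. (2026) obtain exact execution in the NTK regime by training an MLP on local instructions, at bounded degree and precision. We supervise only the pooled output and allow any degree.

Familiar lower bounds for random features and tangent kernels are driven by a growing input dimension (Yehudai & Shamir, 2019; Ghorbani et al., 2021). Here the module has a fixed input dimension and a single linear target. To our knowledge, ours are the first matching bounds on the training time of an aligned GNN.

## 2 Preliminaries

Let $X\subset\mathbb R^d$ be a fixed cube. An *option* is a finite non-negative measure $\tau$ on $X$, and we write $\langle\phi,\tau\rangle=\int\phi\,d\tau$. An *instance* $S$ is a finite non-empty set of options. The network is

$$f(S)=\frac1{\sqrt m}\sum_{j=1}^m a_j\max_{\tau\in S}\langle \mathrm{MLP}_j,\tau\rangle. \tag{1}$$

The MLP has $m$ outputs and any fixed number $L\ge1$ of hidden ReLU layers. All weights and biases are trained. They start as standard Gaussians in the NTK parameterization.

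**Max degree.** A graph with at least one edge and features $x_v\in X$ has the options $\tau_u=\sum_{v\in\mathcal N(u)}\delta_{x_v}$. Then (1) is a GNN with sum-aggregation and max-readout. The target $g$ is the largest degree, which the constant module $1$ computes. We call $F$ *$\epsilon$-accurate* if $|F-g|\le\epsilon g$ on all graphs.

**Bellman–Ford update.** Here $X=[0,1]^2$. Each neighbor $v$ contributes a point mass at $(\ell_v,w_v)$, its distance estimate and edge weight. The target is $g=\min_v(\ell_v+w_v)$, and the network uses min in (1). We call $F$ *$\epsilon$-accurate* if $|F-g|\le\epsilon$ on all neighborhoods.

**The NTK regime.** As the hidden widths grow, the outputs of the MLP become independent copies of a centered Gaussian process $\Gamma$. Its tangent kernel becomes $\Theta$ times the identity matrix (Jacot et al., 2018). Let $\tau_S=\tau_S(\Gamma)$ maximize $\langle\Gamma,\tau\rangle$ over $S$. As $m\to\infty$, the law of large numbers gives the tangent kernel of (1):

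$$K(S,S')=\mathbb E\Big[\langle\Gamma,\tau_S\rangle\langle\Gamma,\tau_{S'}\rangle+\iint\Theta\,d\tau_S\,d\tau_{S'}\Big].$$

Since $\Gamma$ and $-\Gamma$ have the same law, min and max give the same kernel. We use max throughout. The reproducing kernel Hilbert space (RKHS) $\mathcal H$ of $K$ consists of the functions

$$F(S)=\mathbb E\big[a(\Gamma)\langle\Gamma,\tau_S\rangle+\langle h_\Gamma,\tau_S\rangle\big],\qquad \|F\|^2=\min\ \mathbb E\big[a(\Gamma)^2+\|h_\Gamma\|_\Theta^2\big]. \tag{2}$$

The minimum is over all representations of $F$, and $\|\cdot\|_\Theta$ is the RKHS norm of $\Theta$. A *channel* is a realization of $\Gamma$.

Training on $S_1,\dots,S_n$, with repetitions allowed, is kernel GD with squared loss:

$$F_0=0,\qquad F_{t+1}=F_t-\frac\eta n\sum_{i}\big(F_t(S_i)-g(S_i)\big)K(S_i,\cdot).$$

The step size is *stable* if $0<\eta\le2/\lambda_{\max}$, where $\lambda_{\max}$ is the top eigenvalue of $(K(S_i,S_j)/n)$. For small $\eta$, the limit of $F_t$ is the kernel regression predictor that Xu et al. analyze.

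**Definition 1.** (Extrapolation time). $T(\epsilon)$ is the least $t$ for which some finite training set and some stable step size make $F_t$ $\epsilon$-accurate. $B(\epsilon)$ is the infimum of $\|F\|$ over $\epsilon$-accurate $F\in\mathcal H$.

Constants $c,C>0$ depend only on $d$, $L$ and $X$ unless stated otherwise, and asymptotics are for $\epsilon\to0$. The following lemma reduces training time to a question about norms. All proofs are in the appendix.

**Lemma 1.** *In both tasks, $cB(\epsilon)^2\le T(\epsilon)\le 1+C\epsilon^{-2}B(\epsilon/4)^2$.*

## 3 How Long Max Degree Takes

### 3.1 The Cost of Irrelevant Features

Node features do not affect the max degree, yet they determine how long it takes to learn.

**Theorem 1.** (Max degree). *For every $d\ge1$,*

$$c\,\epsilon^{-2d/(d+3)}\le\log T(\epsilon)\le C\,\epsilon^{-2d/(d+3)}.$$

*The lower bound holds even if accuracy is required only on disjoint unions of stars with degree at most $1/\epsilon$ and $O(\epsilon^{-5})$ nodes.*

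**Corollary 1.** *For $d\ge1$, every $F\in\mathcal H$ has $\sup|F-g|=\infty$. This includes the limit of GD on any finite training set.*

Thus, with ReLU modules, the assumption of identical features cannot be removed from Theorem 3 of Xu et al. Their hypothesis does not specify a norm. For this task it is false in the supremum norm and true in relative error.

### 3.2 Why Most Channels Cannot Help

Take an instance $S_0$ and extra options $\tau_1,\dots,\tau_N$. For $A\subseteq[N]$, let $S_A=S_0\cup\{\tau_i:i\in A\}$. The extra options *visible* to a channel are

$$V(\Gamma)=\Big\{i:\langle\Gamma,\tau_i\rangle>\max_{\tau\in S_0}\langle\Gamma,\tau\rangle\Big\}.$$

To detect whether $A$ is empty, the network needs channels that see about $\sqrt N$ options at once.

**Lemma 2.** (Visibility). *Suppose all these options have mass at most $D$. Let $F\in\mathcal H$ satisfy $|F(S_A)-g_0-\gamma\mathbf 1\{A\ne\emptyset\}|\le|\gamma|/4$ for all $A$, where $g_0\in\mathbb R$ and $\gamma\neq0$. Then*

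$$\|F\|\ge \frac{c|\gamma|}{D}\,\mathbb P\big(|V(\Gamma)|>\sqrt N/3\big)^{-1/4}.$$

In our hard instances, a channel sees that many options essentially only if it nearly attains its maximum at many points. This is rare.

**Lemma 3.** (Near ties). *Let $z_1,\dots,z_k\in X$ have pairwise distances at least $r$, where $r\le1$. Let $1\le t<k$ be an integer, and let $0<\delta\le c_0r^{3/2}/\sqrt{\log(e^2k/t)}$ for a small constant $c_0$. The probability that more than $t$ of the values $\Gamma(z_i)$ lie within $\delta$ of their maximum is at most $2ke^{-t}$.*

**Interpretation of the hard graphs.** They contain stars whose leaves share one feature, and slightly larger stars whose leaves have mixed features. Almost every channel prefers a smaller star carrying its favorite feature. The test graphs of Xu et al. draw features independently of the graph, so they do not probe this situation.

## 4 How Long Bellman–Ford Takes

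### 4.1 The Cost of One Update

In Bellman–Ford, both inputs of the module are relevant. The difficulty is that routes of equal length can split that length differently between $\ell_v$ and $w_v$.

**Theorem 2.** (Bellman–Ford). *For the Bellman–Ford update,*

$$\frac{c\,\epsilon^{-2/7}}{\log^{1/6}(1/\epsilon)}\le\log T(\epsilon)\le\epsilon^{-2/7-o(1)}.$$

*The lower bound holds even if accuracy is required only at nodes with at most $\epsilon^{-4/7}$ neighbors.*

**Interpretation of the exponent.** Informally, a channel has slope $\lambda$ in the useful direction with probability $e^{-c\lambda^2}$. Its fluctuations along a line of equal route length must then stay below $\lambda\epsilon$. At scale $r$, it deviates from an affine function by about $r^{3/2}$. The line therefore has $k=(\lambda\epsilon)^{-2/3}$ cells in which the channel can go wrong. Lemma 2 requires it to be right in only $\sqrt k$ of them. Balancing $\lambda^2$ against $\sqrt k$ gives $\epsilon^{-2/7}$.

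### 4.2 Correct Predictions from Incorrect Channels

Call a channel *$\epsilon$-faithful* if, in every neighborhood, it selects a route within $\epsilon$ of the shortest. One might expect an accurate network to be built from such channels. The fastest one is not.

**Proposition 1.** *A channel is $\epsilon$-faithful with probability at most $\exp(-c\epsilon^{-1/2})$. Let $F$ be an $\epsilon$-accurate model trained for $T(\epsilon)$ steps. Deleting all $\epsilon$-faithful channels from its minimum-norm representation (2) changes every prediction by at most $\exp(-c'\epsilon^{-1/2})$, for a constant $c'>0$.*

The construction behind Theorem 2 shows how this is possible. Each channel it uses is corrected in about $\sqrt k$ cells and pushed down elsewhere. Signed weights, taken from Chebyshev polynomials, make these channels jointly reproduce the selection of a channel corrected in all $k$ cells.

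## 5 Connections to Other Settings

**Quantum search** has the same square root. Lemma 2 is an application of the polynomial method (Nisan & Szegedy, 1994; Beals et al., 2001). Our upper bound is a classical counterpart of quantum minimum finding (Dürr & Høyer, 1996). Its recursion over nested regions borrows an idea from spatial search (Aaronson & Ambainis, 2005).

**Gaussian process priors** are analyzed by balancing the cost of a shift against a small-ball probability (van der Vaart & van Zanten, 2008). The upper bound in Theorem 1 uses this balance. Proposition 1 shows that it does not give the right exponent for Bellman–Ford.

**Machine teaching** selects examples to speed up a learner (Liu et al., 2017). Definition 1 is a teaching time for full-batch GD, so our lower bounds apply to every way of designing its training set.

## 6 Conclusion

For two basic aligned tasks, we proved that GD can extrapolate to inputs of every size, and found the exponent of the time it needs. The results concern worst-case error, one message-passing layer, a linear readout, and the NTK regime. Our training sets come from an existence argument. A polynomial-time guarantee for GD on these models would have to restrict the test inputs or leave the NTK regime.

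## References

- Aaronson, S., Ambainis, A. (2005). Quantum search of spatial regions. *Theory of Computing*.
- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R. (2001). Quantum lower bounds by polynomials. *JACM*.
- Du, S., et al. (2019). Graph neural tangent kernel. *NeurIPS*.
- Dürr, C., Høyer, P. (1996). A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
- Fetrat Qharabagh, M., Back de Luca, A., Giapitzakis, G., Fountoulakis, K. (2026). Learning to execute graph algorithms exactly with graph neural networks. arXiv:2601.23207.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel. *NeurIPS*.
- Kim, J., Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*
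- Ko, J., Kwon, T., Shin, K., Lee, J. (2021). Learning to pool in graph neural networks for extrapolation. arXiv:2106.06210.
- Li, W., Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19.
- Liu, W., et al. (2017). Iterative machine teaching. *ICML*.
- Nerem, R., Chen, S., Dasgupta, S., Wang, Y. (2025). Graph neural networks extrapolate out-of-distribution for shortest paths. arXiv:2503.19173.
- Nisan, N., Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity*.
- Numeroso, D. (2026). Approximate graph networks contain exact dynamic programs. arXiv:2612.44607.
- Ongie, G., Willett, R., Soudry, D., Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets. *ICLR*.
- van der Vaart, A., van Zanten, H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*
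- Wittig, S., et al. (2026). Which algorithms can graph neural networks learn? arXiv:2602.13106.
- Xu, K., Zhang, M., Li, J., Du, S., Kawarabayashi, K., Jegelka, S. (2021). How neural networks extrapolate: from feedforward to graph neural networks. *ICLR*.
- Yehudai, G., Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.

## A Theoretical Background

We consider $\Gamma$ on a fixed cube $\Omega$ containing $X$ and $[-2,2]^d$. Let $\sigma$ denote the ReLU. Then $\Gamma=\Gamma_L$, where $\Gamma_l$ is the centered Gaussian process with covariance

$$\Sigma_0(x,x')=x^\top x'+1,\qquad \Sigma_{l+1}(x,x')=\mathbb E[\sigma(\Gamma_l(x))\sigma(\Gamma_l(x'))]+1.$$

Write $\|\cdot\|_\Sigma$ for the RKHS norm of $\Sigma=\Sigma_L$ on $\Omega$. The kernel $\Theta$ is continuous, and $\Theta-\Sigma$ is positive semidefinite. Hence $\|\phi\|_\Theta\le\|\phi\|_\Sigma$. Also $\|1\|_\Sigma\le1$.

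We use four standard results. For the first two, see Li & Shao (2001).

**Cameron–Martin theorem.** The law of $\Gamma+\phi$ has density $\exp(\tilde\phi-\|\phi\|_\Sigma^2/2)$ with respect to that of $\Gamma$, where $\tilde\phi\sim N(0,\|\phi\|_\Sigma^2)$. This density has $L^2$ norm $\exp(\|\phi\|_\Sigma^2/2)$. For an event $E$ of probability $p>0$, we have $|\mathbb E[\tilde\phi\mid E]|\le\|\phi\|_\Sigma\sqrt{2\log(1/p)}$. Jensen's inequality therefore gives

$$\mathbb P(E+\phi)\ge p\exp\Big(-\|\phi\|_\Sigma\sqrt{2\log(1/p)}-\tfrac12\|\phi\|_\Sigma^2\Big)\ge p^2e^{-\|\phi\|_\Sigma^2}. \tag{3}$$

**Šidák's inequality.** Jointly Gaussian centered variables $\xi_i$ satisfy $\mathbb P(|\xi_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|\xi_i|\le t_i)$.

**Unique maximizers** (Kim & Pollard, 1990, Lemma 2.6). A continuous Gaussian process on a compact metric space has an almost surely unique maximizer if all increments between distinct points have positive variance. By Lemma 4(b) below, the RKHS of $\Sigma$ separates measures, so this applies to $\tau\mapsto\langle\Gamma,\tau\rangle$.

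**Approximate degree** (Nisan & Szegedy, 1994). A real polynomial within $1/3$ of OR on $\{0,1\}^N$ has degree at least $\sqrt{N/6}$.

The next lemma collects the properties of $\Gamma$ that we need. Its arguments are standard: (b) uses the ridge representation of smooth functions (cf. Bach, 2017; Ongie et al., 2020), and (c) uses chaining with Šidák's inequality (cf. Li & Shao, 2001).

**Lemma 4.**

*(a) For $\beta\in(1,3/2)$, the Hölder norm satisfies $\mathbb P(\|\Gamma\|_{C^\beta(\Omega)}>\lambda)\le C_\beta e^{-c_\beta\lambda^2}$.*

*(b) Let $r\le1$. Let $\phi$ be a sum of $N$ smooth functions on $\mathbb R^d$ with disjoint supports of diameter $O(r)$. Suppose their derivatives of each order $0\le i\le d+3$ are bounded by $Ar^{-i}$. Then $\|\phi\|_\Sigma^2\le CNA^2r^{-3}$.*

*(c) For $0<\delta\le1$, $\mathbb P(\sup_X|\Gamma|\le\delta)\ge\exp(-C\delta^{-2d/3})$.*

*Proof.* (a) We show by induction that $\Gamma_l$ is mean-square differentiable, with

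$$\mathbb E|\nabla\Gamma_l(x)-\nabla\Gamma_l(x')|^2\le C|x-x'|. \tag{4}$$

This is clear for $l=0$. Suppose it holds for $l$. The $L^2$-valued map $x\mapsto\sigma(\Gamma_l(x))$ has derivative $\mathbf 1\{\Gamma_l(x)>0\}\nabla\Gamma_l(x)$. The process $\Gamma_l$ contains an independent standard Gaussian bias. Conditionally on everything else, its signs at $x$ and $x'$ differ with probability at most $|\Gamma_l(x)-\Gamma_l(x')|$. So the mean squared increment of the derivative is at most

$$2\mathbb E|\nabla\Gamma_l(x)-\nabla\Gamma_l(x')|^2+2\mathbb E\big[|\nabla\Gamma_l(x')|^2\,|\Gamma_l(x)-\Gamma_l(x')|\big]\le C|x-x'|.$$

Up to its bias, $\Gamma_{l+1}$ is the image of this map under a linear isometry, which proves (4). Kolmogorov's continuity theorem gives $C^\beta$ paths, and Fernique's theorem gives the tail bound.

(b) Since $\sigma(z)=z/2+|z|/2$ and $\mathbb E[\Gamma_l(x)|\Gamma_l(x')|]=0$, the kernel $\Sigma_{l+1}-\Sigma_l/4$ is positive semidefinite. It therefore suffices to treat $L=1$. It also follows that the norm of an affine function is at most a constant times the norm of its coefficients.

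In polar coordinates for the first-layer weights,

$$\Sigma_1(x,x')-1=c\int_{S^{d-1}}\int_{\mathbb R}\sigma(\theta^\top x-t)\,\sigma(\theta^\top x'-t)\,(1+t^2)^{-(d+3)/2}\,dt\,d\theta.$$

Let $R=\max_\Omega|x|$. Then $\int\int_{-R}^Rv(\theta,t)\sigma(\theta^\top x-t)\,dt\,d\theta$ has norm at most $C\|v\|_{L^2}$.

Fourier inversion gives $\phi(x)=\int u_\theta(\theta^\top x)\,d\theta$ with $\hat u_\theta(s)=c|s|^{d-1}\hat\phi(s\theta)$. By Plancherel's theorem, $\int\|u_\theta\|_{H^2(\mathbb R)}^2d\theta\le C\|\phi\|^2_{H^{(d+3)/2}}$. For $|s|\le R$,

$$u_\theta(s)=u_\theta(-R)+u_\theta'(-R)(s+R)+\int_{-R}^Ru_\theta''(t)\,\sigma(s-t)\,dt,$$

and both boundary values are $O(\|u_\theta\|_{H^2})$. Hence

$$\|\phi\|_\Sigma^2\le C\|\phi\|^2_{H^{(d+3)/2}}\le C\|\phi\|_{L^2}\|\phi\|_{H^{d+3}}\le CNA^2r^{d}\,r^{-(d+3)}.$$

(c) Let $I_j$ be multilinear interpolation on the $j$-th dyadic grid of $X$, with $I_{-1}=0$. The supremum of $|I_j\Gamma-I_{j-1}\Gamma|$ is attained at one of $O(2^{jd})$ grid points. For $j\ge1$, each such value is a bounded combination of second differences of $\Gamma$ with step $O(2^{-j})$. By (4), its standard deviation is $O(2^{-3j/2})$.

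Choose $J\ge0$ with $2^{-3J/2}\asymp\delta$. Require every level-$j$ value to be at most $\delta2^{-|j-J|}/3$ in absolute value. Together these requirements imply $\sup_X|\Gamma|\le\delta$. By Šidák's inequality, the negative logarithm of their joint probability is at most

$$C\sum_{j\le J}2^{jd}(1+J-j)+C\sum_{j>J}2^{jd}\exp(-c2^{j-J})\le C2^{Jd}\le C\delta^{-2d/3}.\qquad\blacksquare$$

## B Proofs

### B.1 Proof of Lemma 1

**Lower bound.** There is a fixed $F^\circ\in\mathcal H$ with $F^\circ\ge|g|$. For Bellman–Ford, take $a=0$ and $h_\Gamma=2$ in (2). For max degree, take twice the $\frac12$-accurate function constructed in B.4.

Let $\hat g_i$ be the coefficients of $g$ in an orthonormal eigenbasis of the empirical kernel operator, with eigenvalues $\lambda_i$. Since $|1-(1-z)^T|\le\min(2,Tz)$ for $z\in[0,2]$,

$$\|F_T\|^2=\sum_{\lambda_i>0}\frac{(1-(1-\eta\lambda_i)^T)^2}{\lambda_i}\hat g_i^2\le\frac{2\eta T}{n}\sum_ig(S_i)^2. \tag{5}$$

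The mean of $g(S_i)^2$ is at most the mean of $F^\circ(S_i)^2$, which is at most $\lambda_{\max}\|F^\circ\|^2$. So $\|F_T\|^2\le4T\|F^\circ\|^2$ for every training set. This proves the lower bound.

**Compactness.** Let $s=g$ for max degree and $s=1$ for Bellman–Ford. Put $\Phi(S)=K(S,\cdot)/s(S)$ and $\bar g=g/s$. We claim that the set of pairs $(\Phi(S),\bar g(S))$ is totally bounded.

Dividing every option by $s(S)$ gives measures of mass at most one, which are point masses in the case of Bellman–Ford. These measures form a compact space in the weak topology. Its non-empty closed subsets form a compact space in the Hausdorff metric.

If closed sets converge, their maximizers converge almost surely, because the limit has a unique maximizer. By dominated convergence, the feature $(\langle\Gamma,\tau_S\rangle,\int\Theta(x,\cdot)\,d\tau_S(x))$ is continuous in $L^2$. The target is also continuous. By homogeneity, this proves the claim. Let $\kappa=\sup\|\Phi(S)\|^2<\infty$.

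**Training error under any weights.** Take an $\epsilon/4$-accurate $F^*$ with $\|F^*\|\le2B(\epsilon/4)$, and set $T=\lceil16\kappa\|F^*\|^2/\epsilon^2\rceil$. Given instances $S_1,\dots,S_n$ and a probability vector $\mu$, let $F^\mu$ be the result of $T$ steps of size $1/\kappa$ on the loss

$$\tfrac12\sum_i\mu_i\,e_i(F),\qquad e_i(F)=\big(F(S_i)-g(S_i)\big)^2/s(S_i)^2.$$

The residual is $(I-\mathsf K/\kappa)^T\bar g$, where $\mathsf K$ is the kernel operator of $\Phi$ on $L^2(\mu)$ and $0\le\mathsf K\le\kappa$. Split $\bar g$ into $F^*/s$ and a remainder bounded by $\epsilon/4$. This gives

$$\Big(\sum_i\mu_ie_i(F^\mu)\Big)^{1/2}\le\frac\epsilon4+\|F^*\|\sup_{0\le z\le\kappa}\sqrt z\,(1-z/\kappa)^T\le\frac\epsilon4+\|F^*\|\sqrt{\kappa/T}\le\frac\epsilon2.$$

As in (5), $\|F^\mu\|^2\le8T/\kappa$, whatever the instances are. By total boundedness, we can therefore choose them so that, for every $\mu$, the supremum of $|F^\mu-g|/s$ exceeds its maximum on $S_1,\dots,S_n$ by at most $\epsilon/4$.

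**Choosing the weights.** Each $e_i(F^\mu)$ is continuous in $\mu$. Apply Kakutani's fixed point theorem to $\mu\mapsto\arg\max_{\mu'}\sum_i\mu'_ie_i(F^\mu)$. At a fixed point,

$$\max_ie_i(F^\mu)=\sum_i\mu_ie_i(F^\mu)\le\epsilon^2/4.$$

Perturb $\mu$ so that the numbers $\mu_i/s(S_i)^2$ are positive with rational ratios, keeping every $e_i(F^\mu)\le(3\epsilon/4)^2$. Then $F^\mu$ is $\epsilon$-accurate. The weighted loss is a constant multiple of the ordinary squared loss on a list with repetitions. Absorbing that constant into the step size gives the same iterates, with $\eta\lambda_{\max}\le1$. ∎

### B.2 Proof of Lemma 2

Use the minimum-norm representation (2). For any event $E$, two applications of Cauchy–Schwarz bound the contribution of $E$ to $F(S_A)$ by

$$D\|F\|\,\mathbb E\big[\mathbf 1_E(\|\Gamma\|_\infty^2+C)\big]^{1/2}\le CD\|F\|\,\mathbb P(E)^{1/4}. \tag{6}$$

Take $E=\{|V|>\sqrt N/3\}$. For almost every $\Gamma$, the integrand of (2) depends on $A$ only through $A\cap V(\Gamma)$. Outside $E$, it is therefore a polynomial of degree at most $\sqrt N/3$ in the indicator bits of $A$. The same holds for its integral over the complement of $E$.

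If the right side of (6) were at most $|\gamma|/12$, subtracting $g_0$ from this polynomial and dividing by $\gamma$ would approximate OR within $1/3$. This is impossible because $\sqrt N/3<\sqrt{N/6}$. ∎

### B.3 Proof of Lemma 3

Fix an index $i_0$. For a set $J$ of $t$ other indices, let $E_J$ be the event that $\Gamma(z_{i_0})$ is the maximum and $\Gamma(z_i)\ge\Gamma(z_{i_0})-\delta$ for all $i\in J$. By a union bound over $i_0$, it suffices to prove $\sum_J\mathbb P(E_J)\le2e^{-t}$.

Let $\psi$ be smooth, with $\psi(0)=1$ and support in the ball of radius $1/3$. For $\omega\in\{1,\dots,8\}^J$, put

$$\phi_\omega(x)=2\delta\sum_{i\in J}\omega_i\,\psi\big((x-z_i)/r\big).$$

On $E_J+\phi_\omega$, the difference $\Gamma(z_i)-\Gamma(z_{i_0})$ lies in $[(2\omega_i-1)\delta,2\omega_i\delta]$ for $i\in J$ and is non-positive otherwise. So these shifted events are pairwise disjoint as $(J,\omega)$ varies.

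Let $\Lambda=\log(e^2k/t)$. Lemma 4(b) gives $\|\phi_\omega\|_\Sigma^2\le Cc_0^2t/\Lambda$. The sets $J$ with $\mathbb P(E_J)<e^{-t\Lambda}$ contribute at most $(ek/t)^te^{-t\Lambda}=e^{-t}$.

For every other $J$, (3) gives $\mathbb P(E_J+\phi_\omega)\ge e^{-t}\mathbb P(E_J)$ if $c_0$ is small. By disjointness, these sets contribute at most $(e/8)^t\le e^{-t}$. ∎

### B.4 Proof of Theorem 1 and Corollary 1

Let $\alpha=2d/(d+3)$. By Lemma 1, it suffices to show $\log B(\epsilon)\asymp\epsilon^{-\alpha}$.

**Upper bound.** Let $\epsilon\le1$ and $\lambda=\epsilon^{-\alpha/2}$. Let $E=\{\sup_X|\Gamma-\lambda|\le\epsilon\lambda\}$. By Lemma 4(c) and (3),

$$\mathbb P(E)\ge\exp\big(-C(\epsilon\lambda)^{-2d/3}-\lambda^2\big)\ge\exp(-C\epsilon^{-\alpha}).$$

On $E$, we have $|\langle\Gamma,\tau_u\rangle/\lambda-\deg u|\le\epsilon\deg u$ at every node of every graph. So $a=\mathbf 1_E/(\lambda\mathbb P(E))$ and $h_\Gamma=0$ define an $\epsilon$-accurate function of norm at most $\mathbb P(E)^{-1/2}$.

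**Flat channels are rare.** For the lower bound, set

$$\Delta=\lfloor1/(4\epsilon)\rfloor,\qquad\lambda=\Delta^{\alpha/2},\qquad\delta=8\lambda/\Delta,\qquad r=C'\delta^{2/3},$$

where $C'$ is a large constant. Choose an $r$-separated set $Z\subset X$ of even size $k\asymp r^{-d}\asymp\Delta^\alpha$. Let $M=\max_Z\Gamma$.

Call $\Gamma$ *flat* if $M>\lambda$, or if more than $k/2$ points of $Z$ have values within $\delta$ of $M$. By Lemmas 3 and 4(a),

$$\mathbb P(\text{flat})\le Ce^{-c\lambda^2}+2ke^{-k/2}\le e^{-c\Delta^\alpha}.$$

**The hard graphs.** All star centers have one common feature, so all leaves give the same option. The base graph $S_0$ has one star for each $z\in Z$, with $\Delta-1$ leaves of feature $z$.

Take $N=9k^2$ additional stars with $\Delta$ leaves each. Draw their leaf features independently and uniformly from $Z$. Adding star $i$ adds one option $\tau_i$, that of its center. Thus $g(S_A)=\Delta-1+\mathbf 1\{A\ne\emptyset\}$, and an $\epsilon$-accurate function errs by at most $1/4$ on each $S_A$. Since $\alpha<2$, these graphs have $O(k^2\Delta)=O(\epsilon^{-5})$ nodes.

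**Few stars are visible.** If $\tau_i$ is visible, then $\langle\Gamma,\tau_i\rangle>(\Delta-1)M$. Equivalently,

$$\sum_{v\text{ a leaf of star }i}\big(M-\Gamma(x_v)\big)<M.$$

Fix a channel that is not flat. The summands are independent and non-negative, and each exceeds $\delta$ with probability at least $1/2$. Visibility allows at most $\lambda/\delta=\Delta/8$ of them to do so. By Hoeffding's inequality, this has probability at most $e^{-\Delta/4}$, independently for different stars.

Over both the channel and the features, we obtain

$$\mathbb P(|V|>k)\le\mathbb P(\text{flat})+(Ne^{-\Delta/4})^k\le e^{-c\Delta^\alpha}.$$

Fix features for which this bound holds over the channel alone. Lemma 2, with $\gamma=1$ and $D=\Delta$, gives $\log B(\epsilon)\ge c\epsilon^{-\alpha}$. ∎

**Proof of Corollary 1.** Since $B(\epsilon)\to\infty$, every $F\in\mathcal H$ errs on some graph. Replace each node by $n$ copies and each edge by a complete bipartite graph. This multiplies every option by $n$. It therefore multiplies $F$, $g$ and the error by $n$. ∎

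### B.5 Proof of Theorem 2: Lower Bound

Here and in B.6 we use the coordinates $x=\ell$ and $y=1-\ell-w$, and identify point masses with points. Then $g(S)=1-\max_Sy$. The square $X$ lies in $\{0\le x\le1,\ |y|\le1\}\subset\Omega$. This affine change affects only the constants in Lemma 4.

For $i\in[k]$, let $z_i=(i/(2k),0)$ and $z_i'=(i/(2k),4\epsilon)$. Take $S_0=\{z_1,\dots,z_k\}$, with the $z_i'$ as extra options. Then $g(S_A)=1-4\epsilon\mathbf 1\{A\ne\emptyset\}$.

If $\Gamma$ is $\lambda$-Lipschitz in $w$ and $z_i'$ is visible, then $\Gamma(z_i)$ is within $4\epsilon\lambda$ of $\max_j\Gamma(z_j)$. Choose

$$\lambda=\epsilon^{-1/7},\qquad k=\big\lfloor c'\epsilon^{-4/7}/\log^{1/3}(1/\epsilon)\big\rfloor,\qquad t=\lfloor\sqrt k/3\rfloor.$$

For a small constant $c'$, Lemma 3 applies with $r=1/(2k)$ and $\delta=4\epsilon^{6/7}$. Together with Lemma 4(a), it gives

$$\mathbb P(|V|>\sqrt k/3)\le Ce^{-c\lambda^2}+2ke^{-t}\le e^{-c\sqrt k}.$$

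Lemma 2 with $\gamma=-4\epsilon$ and $D=1$, followed by Lemma 1, yields $\log T(\epsilon)\ge c\sqrt k$. Each $S_A$ has at most $2k\le\epsilon^{-4/7}$ points. ∎

### B.6 Proof of Theorem 2: Upper Bound

**Overview of proof.** For a threshold $y_0$, we modify a typical channel into an ideal one that prefers points above $y_0$ to points below it. The full modification is too expensive. We express the ideal channel's selection as a signed combination of selections by cheaply modified channels. Summing over thresholds recovers $\max_Sy$.

**Setup.** Fix $\beta\in(1,3/2)$ and an integer $n\ge1$. Constants may now depend on both. Let $\lambda=\epsilon^{-1/7}$, and let $b$ be the least integer such that $k=b^n$ satisfies $k^{-\beta}\le c'\lambda\epsilon$, for a small constant $c'$. Thus $k\asymp\epsilon^{-6/(7\beta)}$.

Split $[0,1]$ into $b$ equal intervals recursively, $n$ times. This gives a tree with $k$ leaves, whose level-$j$ intervals have length $r_j=b^{-j}$. The *strip* of an interval $I$ is $I\times\mathbb R$. A *cut* $\mathcal C$ is a partition of $[0,1]$ into intervals of the tree. Its *expanded* intervals are the strict ancestors of its members.

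**Lemma 5.** (A polynomial on cuts). *Let $\rho=\epsilon^2/k$. There are an integer $1\le N\le C\sqrt k\log^nk$ and coefficients $c_{\mathcal C}$ with the following properties. They satisfy $|c_{\mathcal C}|\le3^{bN}$, and they vanish unless $\mathcal C$ has at most $N$ expanded intervals. Suppose labels $\xi_I\in\{0,1\}$ satisfy*

$$\xi_I\ge\xi_I^*:=\prod_{\text{leaves }J\subseteq I}\xi_J\qquad\text{for all }I.$$

*Then*

$$\Big|\sum_{\mathcal C}c_{\mathcal C}\prod_{I\in\mathcal C}\xi_I-\xi^*_{[0,1]}\Big|\le\rho.$$

*Proof.* Let $\rho_0=\rho/(4b)^n$, and let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$. For $z\in\{0,1\}^b$ with Hamming weight $|z|$, set

$$Q(z)=\frac{\mathsf T_t(|z|/(b-1))}{\mathsf T_t(b/(b-1))}=\sum_{|A|\le t}q_A\prod_{i\in A}z_i.$$

The denominator is at least $\frac12(1+\sqrt{2/b})^t$. Since $\log(1/\rho_0)=O(\log k)$, some $2\le t\le C\sqrt b\log k$ gives $|Q-\mathrm{AND}|\le\rho_0$. As $|Q|\le1$, Möbius inversion gives $|q_A|\le2^{|A|}$, so $\sum|q_A|\le3^b$.

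Set $R_I=\xi_I$ at leaves. If $I$ has children $I_1,\dots,I_b$, set

$$R_I=\sum_Aq_A\prod_{i\in A}R_{I_i}\prod_{i\notin A}\xi_{I_i}=\sum_{z\in\{0,1\}^b}Q(z)\prod_{z_i=1}R_{I_i}\prod_{z_i=0}(\xi_{I_i}-R_{I_i}).$$

Expanding the first expression recursively defines the $c_{\mathcal C}$. Each expanded interval has at most $t$ expanded children, so there are at most $N=t^n$ of them. Each contributes a factor of magnitude at most $3^b$ to the coefficient.

Suppose $|R_{I_i}-\xi^*_{I_i}|\le\delta\le1/(4b)$ for all children. The condition $\xi_{I_i}\ge\xi^*_{I_i}$ gives $|R_{I_i}|+|\xi_{I_i}-R_{I_i}|\le1+2\delta$. By the second expression,

$$|R_I-\xi_I^*|\le\rho_0(1+2\delta)^b+\Big|\prod_iR_{I_i}-\prod_i\xi^*_{I_i}\Big|\le2\rho_0+2b\delta.$$

By induction, the error at height $j$ above the leaves is at most $(4b)^j\rho_0$. For $j<n$ this is at most $1/(4b)$, as the induction requires. At the root it is at most $\rho$. ∎

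**The ideal channel.** Fix $y_0\in[-1,1]$, and translate $y$ so that $y_0=0$. All bounds below are uniform in $y_0$. Let $Z$ be $\Gamma$ conditioned on $\|\Gamma\|_{C^\beta}\le C_0$, where $C_0$ makes this event have probability at least $1/2$.

Put $\zeta(x)=Z(x,0)$. At each endpoint $e$ of a leaf, round $\zeta(e)$ and $\zeta'(e)$ to multiples of $k^{-2}$. Let $L_e$ be the affine function with this rounded value and slope at $e$.

Choose a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $[-\frac34,\frac34]$, and satisfies $\chi(x)+\chi(1-x)=1$ on $[0,1]$. For $0\le j\le n$, define

$$H_j(x)=\sum_{e\in r_j\mathbb Z\cap[0,1]}L_e(x)\,\chi\big((x-e)/r_j\big).$$

The cutoffs form a partition of unity, so Taylor's theorem gives $|\zeta-H_j|\le Cr_j^\beta$ on $[0,1]$. For an interval $I$ of level $j<n$, let

$$D_I(x,y)=\mathbf 1_I(x)\,\big(H_{j+1}(x)-H_j(x)\big)\,\chi(y/r_j).$$

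Set $D_I=0$ at leaves.

Within distance $r_{j+1}/4$ of an endpoint $e$ of $I$, both $H_j$ and $H_{j+1}$ equal $L_e$. So $D_I$ vanishes there and is smooth. On $I$, the affine functions involved differ from one another by $O(r_j^\beta)$ in value and $O(r_j^{\beta-1})$ in slope. Subtracting one of them from all shows that the derivatives of $D_I$ of order $i\le5$ are $O(r_j^\beta r_{j+1}^{-i})$.

The ideal channel is

$$\Gamma^*=Z+\lambda y-H_0-\sum_ID_I.$$

It satisfies

$$\Gamma^*-\lambda y=(Z-\zeta)+(\zeta-H_n)+\sum_{j<n}(H_{j+1}-H_j)\big(1-\chi(y/r_j)\big).$$

The first two terms are $O(|y|)$ and $O(k^{-\beta})$. Only levels with $r_j<4|y|$ contribute to the sum, so it is $O(|y|^\beta)=O(|y|)$. For small $c'$ and $\epsilon$, we conclude that

$$\Gamma^*>0\ \text{ where }y\ge\epsilon,\qquad\Gamma^*<0\ \text{ where }y\le-\epsilon. \tag{7}$$

**Masking the uncorrected intervals.** For an interval $I$ of level $j$, define

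$$P_I=C_1\sum_{l=j}^{n-1}\ \sum_{e\text{ an endpoint of }I}r_l^\beta\,\psi_{I,l,e}.$$

In particular, $P_I=0$ at leaves. Here $\psi_{I,l,e}$ is a fixed smooth non-negative cutoff with three properties:

- It equals $1$ where $x\in I$, $r_{l+1}/4\le|x-e|\le r_l/2$ and $|y|\le r_l$.
- It vanishes unless $x\in I$, $r_{l+1}/8\le|x-e|\le3r_l/4$ and $|y|\le2r_l$.
- Its derivatives of order $i\le5$ are $O(r_{l+1}^{-i})$.

For a large deterministic constant $C_1$, we claim that

$$P_I\ge\Big|\sum_{J\subseteq I}D_J\Big|. \tag{8}$$

Take $(x,y)$ in the strip of $I$, and let $e$ be the endpoint of $I$ nearest to $x$. Let $l\in\{j,\dots,n-1\}$ be the least index with $|x-e|\ge r_{l+1}/4$. If there is none, every $D_J$ in (8) vanishes at $(x,y)$.

Otherwise $|x-e|\le r_l/2$, and the terms of level below $l$ vanish. The remaining terms sum to $O(r_l^\beta)$, and they vanish unless $|y|\le r_l$. In that case $\psi_{I,l,e}(x,y)=1$, which proves (8).

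**The cheap channels.** For a cut $\mathcal C$, define

$$\phi_{\mathcal C}=\lambda y-H_0-\sum_{I\text{ expanded}}D_I-\sum_{I\in\mathcal C}P_I.$$

On the strip of a member $I\in\mathcal C$, the channel $Z+\phi_{\mathcal C}$ equals

$$\Gamma_I:=\Gamma^*+\sum_{J\subseteq I}D_J-P_I.$$

This function does not depend on the rest of the cut. By (8), $\Gamma_I\le\Gamma^*$, with equality when $I$ is a leaf.

Suppose $\mathcal C$ has at most $N$ expanded intervals, so that it has at most $bN$ members. Group the $D_I$ by level. Group the cutoffs by the level of $I$, the index $l$, and the side of $e$. This gives a bounded number of groups, each consisting of functions with disjoint supports.

Lemma 4(b) applies to a group at scale $r_l$ with $A=Cb^5r_l^\beta$. It also gives $\|\lambda y-H_0\|_\Sigma\le C\lambda$, after multiplying by a fixed cutoff equal to $1$ on $\Omega$. Since $r_l\ge1/k$,

$$\|\phi_{\mathcal C}\|_\Sigma^2\le C\lambda^2+Cb^{11}Nk^{3-2\beta}. \tag{9}$$

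**The cheap channels reproduce the ideal selection.** Fix $Z$ and an instance $S$. Assign each point of $S$ to one leaf whose strip contains it, and to all ancestors of that leaf. Order pairs (value, point) by value, breaking ties by a fixed order of the points. Use the same rule to define $\tau_S$.

For each $I$ that has assigned points, let $\pi_I$ be the largest pair $(\Gamma_I(p),p)$ among them. The channel $Z+\phi_{\mathcal C}$ selects the point of $\pi_{\mathcal C}=\max_{I\in\mathcal C}\pi_I$. The ideal channel selects the point of $\pi^*=\max_{\text{leaves }J}\pi_J$.

Given any pair $\pi$, set $\xi_I=\mathbf 1\{\pi_I\le\pi\}$, with $\xi_I=1$ if $I$ has no points. Since $\Gamma_I\le\Gamma^*$, with equality at leaves, we have $\xi_I\ge\xi_I^*$. Lemma 5 gives

$$\Big|\sum_{\mathcal C}c_{\mathcal C}\mathbf 1\{\pi_{\mathcal C}\le\pi\}-\mathbf 1\{\pi^*\le\pi\}\Big|\le\rho.$$

Taking differences at consecutive pairs, each atom of the signed measure $\sum c_{\mathcal C}\delta_{\pi_{\mathcal C}}-\delta_{\pi^*}$ has magnitude at most $2\rho$. There are at most $2k$ pairs $\pi_I$, however large $S$ is. So every function $h$ with $|h|\le1$ satisfies

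$$\Big|\sum_{\mathcal C}c_{\mathcal C}\,h\big(\tau_S(Z+\phi_{\mathcal C})\big)-h\big(\tau_S(\Gamma^*)\big)\Big|\le4k\rho=4\epsilon^2. \tag{10}$$

**The signed mixture has a small density.** Let $\nu=\sum_{\mathcal C}c_{\mathcal C}\,\mathrm{Law}(Z+\phi_{\mathcal C})$. At most $(k+1)^N$ cuts occur in this sum.

The shift $\phi_{\mathcal C}$ depends on $Z$ only through $O(bN)$ rounded numbers, each with $O(k^2)$ possible values. It therefore ranges over a deterministic set $\mathcal F_{\mathcal C}$ of at most $\exp(CbN\log k)$ functions, all satisfying (9). As measures,

$$\mathrm{Law}(Z+\phi_{\mathcal C})\le2\sum_{\phi\in\mathcal F_{\mathcal C}}\mathrm{Law}(\Gamma+\phi).$$

By the Cameron–Martin theorem, $\nu$ has a density $p_{y_0}$ with respect to the law of $\Gamma$, and

$$\|p_{y_0}\|_{L^2}\le e^W,\qquad W=C\lambda^2+Cb^{11}Nk^{3-2\beta}\log k.$$

**Summing over thresholds.** Undo the translation of $y$. Let $h_{y_0}$ be a smooth step in $y$ with values in $[0,1]$, equal to $0$ for $y\le y_0-2\epsilon$ and to $1$ for $y\ge y_0-\epsilon$. By Lemma 4(b), we can take $\|h_{y_0}\|_\Theta\le C\epsilon^{-5}$. Define

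$$F_{y_0}(S)=\mathbb E\big[p_{y_0}(\Gamma)\,h_{y_0}(\tau_S(\Gamma))\big].$$

By (2), $\|F_{y_0}\|\le C\epsilon^{-5}e^W$. By (10), $F_{y_0}(S)$ is within $4\epsilon^2$ of $\mathbb E\,h_{y_0}(\tau_S(\Gamma^*))$, which lies in $[0,1]$.

Let $Y=\max_Sy$. If $Y\ge y_0+\epsilon$, then (7) forces the ideal channel to select a point with $y>y_0-\epsilon$, so this expectation is $1$. If $Y\le y_0-2\epsilon$, it is $0$.

Sum over the thresholds $y_0=-1,-1+\epsilon,\dots$ in $[-1,1]$. Then $\epsilon\sum_{y_0}F_{y_0}(S)$ is within $3\epsilon+12\epsilon^2\le4\epsilon$ of $Y+1$. Hence $F=2-\epsilon\sum_{y_0}F_{y_0}$ is $4\epsilon$-accurate, and

$$\log B(4\epsilon)\le C\epsilon^{-2/7}+Ck^{\frac12+\frac{11}n+3-2\beta}\log^{n+1}k,\qquad k\asymp\epsilon^{-6/(7\beta)}.$$

As $n\to\infty$ and $\beta\to3/2$, the exponent of $1/\epsilon$ in the second term tends to $\frac47\cdot\frac12=\frac27$. So for every fixed $\gamma>0$, we have $\log B(\epsilon)\le\epsilon^{-2/7-\gamma}$ for all small $\epsilon$. Lemma 1 completes the proof. ∎

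### B.7 Proof of Proposition 1

Use the points $z_i,z_i'$ of B.5, now with $k=\lfloor c'\epsilon^{-1/2}\rfloor$ and $\lambda=\epsilon^{-1/4}$. An $\epsilon$-faithful channel has $\Gamma(z_i')\ge\Gamma(z_j)$ for all $i,j$. If it is also $\lambda$-Lipschitz in $w$, all $k$ values $\Gamma(z_i)$ lie within $4\epsilon^{3/4}$ of their maximum.

For small $c'$, Lemma 3 applies with $t=k-1$. The probability of a faithful channel is therefore at most

$$Ce^{-c\lambda^2}+2ke^{1-k}\le\exp(-c\epsilon^{-1/2}).$$

By B.1 and Theorem 2, $\|F\|\le C\sqrt{T(\epsilon)}\le\exp(\epsilon^{-2/7-o(1)})$. The bound (6) holds for every neighborhood, with $D=1$. Since $2/7<1/2$, the faithful channels contribute at most $\exp(-c''\epsilon^{-1/2})$ to any prediction, for a constant $c''>0$. ∎
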